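# Order-Invariant Algorithms for Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Against linear rewards, unconstrained gradient descent with a fixed learning rate earns the same total however the rounds are ordered. We ask how much regret an algorithm must accept in order to have this property. With $n$ experts the answer is $\min\{T,n^{1/4}\sqrt T\}$, up to a factor $\log n$. For unconstrained problems with gradients in the $\ell_p$ ball, $2\le p<\infty$, we determine the answer up to constant factors for every $n$ and $T$. In particular, sublinear regret that is independent of the dimension is possible exactly when $p$ is an even integer. In that case an order-invariant algorithm attains the optimal bound against all comparators at once, with constant regret at the origin.

## 1 Introduction

In online linear optimization, the reward of a fixed comparator does not depend on the order of the rounds. The reward of the learner usually does. Hedge, for example, ends at the same weights in every order, but what it earns along the way varies.

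Streeter and McMahan [1, Lemma 2] noticed an exception, and built their Reward-Doubling algorithm on it. Unconstrained gradient descent with learning rate $\eta$ earns exactly $\frac\eta2\big((\sum_t g_t)^2-\sum_t g_t^2\big)$, which is symmetric in the gradients. We call an algorithm with this symmetry *order-invariant*, and we determine how well such algorithms can learn. The property is useful when an interested party chooses the order in which a batch is processed, or when a bettor's wealth is reported as evidence about an unordered data set. We study two settings.

**The Experts Problem.** When the learner must play a distribution over $n$ experts, order invariance replaces the usual factor $\sqrt{\log n}$ by about $n^{1/4}$. This is exponentially worse than Hedge, but better than the $\sqrt n$ given by the Euclidean analysis of gradient descent. The exponent comes from the degree needed to approximate the OR function by a polynomial.

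**Unconstrained Problems.** When the learner may play any vector, the cost depends on the norm that bounds the gradients. Order invariance costs only a constant factor in $\ell_2$ and $\ell_4$. In $\ell_3$ of large enough dimension it forces linear regret, although ordinary algorithms have regret $O(\sqrt T)$ in all three spaces.

**Notation and Problem Statement.** The horizon $T$ is known. On round $t$ the algorithm plays $x_t\in\mathbb R^n$ and then sees a vector $g_t$ in the unit ball $B$ of a norm. With $g_{1:T}=\sum_t g_t$, its reward and regret are
$$W(g_1,\dots,g_T)=\sum_{t=1}^T g_t\cdot x_t,\qquad \operatorname{Regret}(u)=g_{1:T}\cdot u-W .$$
The algorithm is order-invariant if $W$ is a symmetric function on $B^T$. Algorithms are deterministic. This also covers the expected reward of a randomized algorithm on fixed sequences, by replacing each play with its mean.

We study the minimax regret of order-invariant algorithms in two games.

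- For $\rho_{\rm exp}(n,T)$, we have $B=[-1,1]^n$, the plays are probability vectors, and the regret is $\max_i g_{1:T,i}-W$.
- For $\rho_p(n,T)$, $B$ is the $\ell_p$ ball and the plays are unconstrained. The comparator lies in the dual unit ball, so the regret is $\|g_{1:T}\|_p-W$.

For $2\le p<\infty$ we put
$$k=\lfloor p/2\rfloor,\qquad \alpha=\frac{(p-2k)(2k+2-p)}{2p^2},\qquad N=\max\{1,\ n/T^{p/2}\}.$$
Thus $\alpha=0$ exactly when $p$ is even, and $\alpha=1/18$ for $p=3$. The positive constants $c,C$ may change from line to line. They depend only on $p$ in statements about $\ell_p$, and are absolute elsewhere. We write $\mathbf 1$ for the all-ones vector.

**Comparison of Regret Bounds.** Table 1 compares our results with the known rates for unrestricted algorithms [2–6].

| Setting | Unrestricted | Order-invariant | Where |
|---|---|---|---|
| Experts | $\sqrt{T\log n}$ | between $n^{1/4}\sqrt T$ and $n^{1/4}\sqrt T\log n$ | Thms. 5, 8 |
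| Experts, unconstrained bets | $\sqrt{T\log n}$ | the same | §3.2 |
| $\ell_p$, $p$ even | $\sqrt T$ | the same | Thm. 3 |
| $\ell_p$, other $p>2$ | $\sqrt T$ | $\sqrt T\,N^{\alpha}$ | Thms. 3, 9 |
| $\ell_p$, $p$ even, all comparator norms $R$ | $\epsilon+R\sqrt{T\log(2+R\sqrt T/\epsilon)}$ | the same | Thm. 4 |

*Table 1: Regret up to constant factors. The first four rows are capped at $T$.*

**Related Work.** The lower bound of [1, Theorem 7] for algorithms with constant regret at the origin has since been matched in Hilbert spaces [3, 4] and in smooth Banach spaces [5]. Those works do not ask for order invariance.

Several order-invariant strategies are classical, including Cover's binary predictor [7] and his universal portfolio [8]. Garivaltis [9] studies portfolios whose wealth is symmetric and multilinear. The scalar case of our Theorem 1 is Proposition 7 of [10], and we use it as a starting point. Lee and Toner [11] characterize gradient learners whose final *state* is independent of the order, which is a different requirement. We know of no earlier separation in minimax regret caused by order invariance of the reward.

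Our experts lower bound uses the approximate degree of OR, due to Nisan and Szegedy [12]. Grover's algorithm [13] yields bounded block-multilinear approximations to OR, through the correspondence of Aaronson and Ambainis [14]; see also [15]. A damped form of Grover's iteration suggested our upper bound. The new difficulty is that the approximation must be monotone in every variable, because its derivatives are the probabilities played.

Even exponents are known to be special in polynomial approximation on $\ell_p$ [16] and in norm estimation [17], where lower bounds are also proved by matching moments. The even case of Theorem 3 is essentially dual to Pisier's inequality for $p$-orthogonal sums [18]. Our contribution there is the exact rate for all other $p$.

## 2 Reward and Order

In this section we identify order-invariant algorithms with polynomials.

A function of $D$ vectors is *multi-affine* if it is affine in each of them. For each polynomial $P$ on $\mathbb R^n$ of degree at most $D$, there is a unique symmetric multi-affine function $P^{[D]}$ with $P^{[D]}(z,\dots,z)=P(z)$. It is called the *blossom* of $P$ [19]. If $P(z)=\sum_j A_j(z,\dots,z)$ with $A_j$ symmetric and $j$-linear, then
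$$P^{[D]}(g_1,\dots,g_D)=\sum_j\binom Dj^{-1}\sum_{t_1<\dots<t_j}A_j(g_{t_1},\dots,g_{t_j}).\tag{1}$$
Uniqueness gives three rules.

- Blossoming commutes with affine substitutions.
- $(P_1P_2)^{[D_1+D_2]}$ is the average of $P_1^{[D_1]}P_2^{[D_2]}$ over all splittings of the arguments.
- The gradient of $D\,P^{[D]}$ in one argument is $(\nabla P)^{[D-1]}$ evaluated at the others.

**Theorem 1.** *A function $W$ on $B^T$ is the reward of an order-invariant algorithm if and only if $W=T\,P^{[T]}$ for a polynomial $P$ of degree at most $T$ with $P(0)=0$. The algorithm plays*
$$x_t=(\nabla P)^{[T-1]}(g_1,\dots,g_{t-1},0,\dots,0).$$

*Proof.* The reward of any algorithm is affine in $g_T$ and vanishes on the zero sequence. If it is symmetric, it is affine in every $g_t$. Interpolation at an affine basis in $B$ extends it to a symmetric multi-affine function on $(\mathbb R^n)^T$, which is the blossom of its diagonal.

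Conversely, the stated plays satisfy
$$g_t\cdot x_t=W(g_1,\dots,g_t,0,\dots,0)-W(g_1,\dots,g_{t-1},0,\dots,0),$$
and these differences sum to $W$. Every algorithm with reward $W$ satisfies the same identity, so the plays are unique. ∎

In particular, the reward after each round $t$ is also symmetric in $g_1,\dots,g_t$.

## 3 Unconstrained Algorithms

### 3.1 Analysis in One Dimension

For $g_1,\dots,g_T\in[-1,1]$, let $G=g_{1:T}$ and $H=\sum_t g_t^2$. Let $e_j$ be the $j$th elementary symmetric polynomial of the $g_t$, with $e_j=0$ for $j>T$. By Theorem 1, the available rewards are the linear combinations of $e_1,\dots,e_T$.

Gradient descent earns a multiple of $e_2=(G^2-H)/2$. We would like an analogue that behaves like $|G|^p-H^{p/2}$.

**Lemma 2.** *We have $e_{2k}\ge cG^{2k}-CH^k$. If $p$ is not an even integer, then*
$$f:=\sum_{j\text{ even},\ j>p}\frac{e_j}{j-p}\ \ge\ c\min\{|G|^p,\ G^{2k+2}\}-CH^{p/2}.$$

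The proof is in Appendix A. The function $f$ has the desired behavior except when $|G|<1$. This exception matters only when there are very many coordinates.

### 3.2 Extension to $n$ Dimensions

**Theorem 3.** *For $2\le p<\infty$ and all $n,T$, we have $\rho_p(n,T)\le C\min\{T,\sqrt T N^\alpha\}$.*

*Proof.* Playing $0$ gives regret at most $T$. For the other bound, write $G_i,H_i$ for the quantities above in coordinate $i$. By convexity,
$$\sum_iH_i^{p/2}\le T^{p/2-1}\sum_{t,i}|g_{t,i}|^p\le T^{p/2}.$$
If $p$ is even, let $W_0$ be the sum of $e_p$ over the coordinates. Otherwise let it be the sum of $f+\kappa e_{2k}$, where $\kappa=N^{-(p-2k)/p}$. The weighted AM–GM inequality gives
$$\kappa H^k\le H^{p/2}+\frac1N,\qquad G^{2k+2}+\kappa G^{2k}\ge\kappa^{(2k+2-p)/2}|G|^p=N^{-p\alpha}|G|^p .$$
Since $n/N\le T^{p/2}$, Lemma 2 shows in both cases that
$$W_0\ge cN^{-p\alpha}\|g_{1:T}\|_p^p-CT^{p/2}.$$
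Hence, for some $\rho=C\sqrt TN^\alpha$, a positive multiple $W$ of $W_0$ satisfies
$$W\ge\rho\big((\|g_{1:T}\|_p/\rho)^p-1\big)\ge\|g_{1:T}\|_p-2\rho .$$
By Theorem 1, $W$ is the reward of an order-invariant algorithm. ∎

This algorithm maintains the $e_j$ of each coordinate, using $O(nT)$ arithmetic operations per round.

The case $p=\infty$ is the unconstrained experts problem of [1]. A standard mixture of constant bets handles it. For $0<\lambda\le1/2$, the inequality $1+s\ge e^{s-s^2}$ for $|s|\le1/2$ gives
$$\frac1\lambda\Big(\frac1{2n}\sum_{i,\pm}\prod_t(1\pm\lambda g_{t,i})-1\Big)\ge\|g_{1:T}\|_\infty-\lambda T-\frac{\log 2n}{\lambda}.$$
Tuning $\lambda$, or playing $0$ when $T<4\log 2n$, gives regret at most $2\sqrt{T\log 2n}$.

### 3.3 Constant Regret at the Origin

The next result applies to any norm. By Theorem 3, it applies to $\ell_p$ for even $p$ with $K$ independent of $n$.

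**Theorem 4.** *Let $K\ge1$. Suppose that for every horizon $\ell\le T$, some order-invariant algorithm has reward at least $\|g_{1:\ell}\|-K\sqrt\ell$. Then for every $\epsilon>0$, some order-invariant algorithm satisfies, for all $u$ and with $R=\|u\|_*$,*
$$\operatorname{Regret}(u)\le\epsilon+CKR\sqrt{T\log\big(2+KR\sqrt T/\epsilon\big)}.$$

*Proof.* For $1\le j\le T$, partition the rounds uniformly at random into $j$ blocks of fixed sizes that differ by at most one. On a block $b$ of size $\ell\ge T/(2j)$, let $W_b$ be the reward of the assumed algorithm and let $G_b$ be the sum of the gradients. Put
$$Z_b=1+\frac{W_b}{2K\sqrt\ell}\ge\frac12+\frac{\|G_b\|}{2K\sqrt\ell},\qquad M_j=\mathbb E\prod_bZ_b,\qquad M_0=1 .$$
Each $M_j$ is positive, symmetric and multi-affine, and equals $1$ on the zero sequence. So
$$W=\epsilon\sum_{j=0}^T2^{-j-1}(M_j-1)$$
is the reward of an order-invariant algorithm.

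Fix a sequence, let $s=\|g_{1:T}\|/(K\sqrt T)$, and take $j=\lfloor s^2/200\rfloor\le T$. Let $v$ be a dual unit vector with $v\cdot g_{1:T}=\|g_{1:T}\|$. If $j\ge1$, then $v\cdot G_b/(K\sqrt\ell)$ has mean at least $s/\sqrt{2j}\ge10$ and variance at most $1$. By Chebyshev's inequality, $Z_b\ge4$ with probability at least $8/9$. Hence $\mathbb E\log_2Z_b\ge5/3$.

Jensen's inequality now gives $M_j\ge2^{5j/3}$, which also holds for $j=0$. Therefore
$$\operatorname{Regret}(u)\le\epsilon+KR\sqrt T\,s-\tfrac\epsilon4\,2^{s^2/300}.$$
The last two terms have a negative sum once $s^2\ge C\log(2+KR\sqrt T/\epsilon)$, and the bound follows. ∎

## 4 An Algorithm for the Experts Problem

**Theorem 5.** *For $n\ge2$ and all $T$, we have $\rho_{\rm exp}(n,T)\le C\min\{T,\ n^{1/4}\sqrt T\log n\}$.*

By Theorem 1, we need a polynomial that approximates $\max_i\mu_i$ and whose gradient has a blossom with values in the simplex. We build it from tests of whether some coordinate exceeds a threshold.

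Call a polynomial $U$ of degree at most $D$ *$D$-nonnegative* on a cube $\mathcal K$ if $U^{[D]}\ge0$ on $\mathcal K^D$. By the product rule for blossoms, the product of a $D_1$-nonnegative and a $D_2$-nonnegative polynomial is $(D_1+D_2)$-nonnegative. Taking one factor to be $1$ shows that $D$ can always be increased.

Call $A$ a *$D$-gate* if $A$, $1-A$ and all the $-\partial_iA$ are $D$-nonnegative. The product of a $D_1$-gate and a $D_2$-gate is a $(D_1+D_2)$-gate. This follows from Leibniz's rule and $1-A_1A_2=(1-A_1)+A_1(1-A_2)$.

Let $\mathcal K=[-\frac12,\frac12]^n$. The first lemma below certifies that a blossom is nonnegative, and the second uses it to construct gates. Both are proved in Appendix A.

**Lemma 6.** *Let $U$ be a real polynomial of degree at most $D$ such that*
$$|U(z+w)|\le3U(z)\exp\big(10^{-4}D\|w\|_\infty^2\big)\qquad\text{for all }z\in\mathcal K,\ w\in\mathbb C^n.$$
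*Then $U$ is $D$-nonnegative on $\mathcal K$.*

**Lemma 7.** *For $n\ge2$ there is an $L$ with $10\le L\le C\log n$ and the following property. For each odd $m\ge4L$ there is a $D$-gate $A_m$ on $\mathcal K$, with $D\le Cm\sqrt n\log n$, such that*

1. *$A_m(z)\le1/4$ whenever $z\in\mathcal K$ and $\max_iz_i\ge\sqrt{L/m}$;*
2. *$1-A_m(-h\mathbf 1)\le\exp(L/4-mh^2/2)$ for $0\le h\le1/2$.*

Detecting a gap of size $\Delta$ thus takes about $\sqrt n/\Delta^2$ rounds. Setting this equal to $T$ explains the rate.

*Proof of Theorem 5.* **A test at all scales.** For an integer $J\ge0$, put $\Delta=2^{-J-2}$ and $\Delta_j=2^j\Delta$. Let $m_j$ be the least odd integer that is at least $(j+1)L/\Delta_j^2$. Then
$$a(z)=\prod_{j=0}^JA_{m_j}(z-\Delta_j\mathbf 1)$$
is a $D$-gate on $[-\frac14,\frac14]^n$ with $D\le C_1\sqrt n\log^2n/\Delta^2$.

Take the largest $J$ for which this bound is at most $T-1$. If there is none, then $T\le C\sqrt n\log^2n$, and uniform play, whose regret is at most $2T$, proves the theorem. Otherwise $a$ is a $(T-1)$-gate and $\Delta\le Cn^{1/4}\log n/\sqrt T$.

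Suppose $s=\max_iz_i\in(0,\frac14]$. Every factor with $2\Delta_j\le s$ is at most $1/4$, and $2\Delta_J>s$. So
$$a(z)\le\min\{1,(2\Delta/s)^2\}.\tag{2}$$
Also $m_j(h+\Delta_j)^2/2\ge(j+1)L/2+h/\Delta_j$ for $h\ge0$. Part 2 of Lemma 7 then gives
$$\int_0^{1/8}\big(1-a(-h\mathbf 1)\big)\,dh\le\sum_j\Delta_je^{-L/4-jL/2}\le\Delta.\tag{3}$$

**The algorithm.** For $\mu\in[-1,1]^n$, let $\bar\mu$ be the mean of its coordinates, and put $z=(\mu-\bar\mu\mathbf 1)/16\in[-\frac18,\frac18]^n$. Define
$$\Phi(z)=\int_0^{1/8}\big(1-a(z-h\mathbf 1)\big)\,dh,\qquad P(\mu)=\bar\mu+16\big(\Phi(z)-\Phi(0)\big).$$
With $q_i=(\partial_i\Phi)(z)$, we have
$$\partial_iP=q_i+\frac1n\Big(1-\sum_jq_j\Big),\qquad 1-\sum_jq_j=\big(1-a(z-\tfrac18\mathbf 1)\big)+a(z).$$
Since $a$ is a gate, each $\partial_iP$ is $(T-1)$-nonnegative on $[-1,1]^n$. These derivatives sum to $1$, so $(\nabla P)^{[T-1]}$ takes values in the simplex. Theorem 1 gives a valid order-invariant algorithm with reward $W=TP^{[T]}$.

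**Constant sequences.** We have $0\le\max_iz_i\le\frac18$. Integrating (2) over $h\in[0,\max_i z_i]$ gives $\Phi(z)\ge\max_iz_i-4\Delta$. Together with (3), this yields
$$P(\mu)\ge\max_i\mu_i-80\Delta.\tag{4}$$

**Arbitrary sequences.** Fix an expert $i$. All partial derivatives of $W$ lie in $[0,1]$, so lowering the rewards of the other experts to $-1$ cannot increase $W$. Let $w(y_1,\dots,y_T)$ be the resulting function of $y_t=g_{t,i}$.

On $\{\pm1\}^T$, $w$ equals $\varphi(y_{1:T})$ for some $1$-Lipschitz function $\varphi$ on $[-T,T]$. For general $y$, it is the expectation of $\varphi(\sigma_{1:T})$ over independent signs $\sigma_t$ with means $y_t$. Thus $|w(y)-\varphi(y_{1:T})|\le\sqrt T$.

Compare $y$ with the constant sequence that has the same sum, and apply (4). We obtain $W\ge g_{1:T,i}-80\Delta T-2\sqrt T$. ∎

## 5 Lower Bounds

Below, $\sigma_1,\dots,\sigma_T$ are independent uniform signs. Against $g_t=\sigma_tv$, every algorithm has expected reward zero, while $\mathbb E|\sigma_{1:T}|\ge\sqrt{T/3}$. So the worst-case regret is at least $\sqrt{T/3}$ in both games; for experts, take $v=(1,-1,0,\dots,0)$.

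**Theorem 8.** *For $n\ge2$ and all $T$, we have $\rho_{\rm exp}(n,T)\ge c\min\{T,\ n^{1/4}\sqrt T\}$.*

*Proof.* Let an algorithm with reward $W=TP^{[T]}$ have worst-case regret $\rho$. We may assume $\delta:=6\rho/T\le1$. Put $r=\delta\sqrt T\ge1$.

Constant sequences show that $\max_i\mu_i-\rho/T\le P(\mu)\le\max_i\mu_i$. So for $v\in\{0,1\}^n$, the value $P(\delta v)/\delta$ is within $1/6$ of $\mathrm{OR}(v)$.

Let $P_j$ be the homogeneous part of $P$ of degree $j$. For $v\in[-1,1]^n$, the reward $Z$ against $g_t=\sigma_tv$ is a sum of martingale differences bounded by $1$. By (1), $Z=\sum_jTP_j(v)\binom Tj^{-1}e_j(\sigma)$. Orthogonality gives
$$\sum_jT^2P_j(v)^2\binom Tj^{-1}=\mathbb EZ^2\le T.\tag{5}$$
Hence $\delta^{j-1}|P_j(v)|\le r^{j-1}/\sqrt{j!}\le2^{-j}$ for $j\ge11r^2$.

The truncation of $P(\delta v)/\delta$ to degree $\lceil11r^2\rceil$ is therefore within $1/3$ of OR on $\{0,1\}^n$. Every such polynomial has degree $\Omega(\sqrt n)$ [12]. So $r\ge cn^{1/4}$, and $\rho=r\sqrt T/6$. ∎

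Inequality (5) also shows that the horizon must be known. Suppose one experts algorithm is order-invariant for every $T$. The coefficient $c_j$ of $\sigma_1\cdots\sigma_j$ in $Z$ is then independent of $T$, and $\binom Tjc_j^2\le T$ forces $c_j=0$ for $j\ge2$. The algorithm plays a fixed distribution.

**Theorem 9.** *For $2\le p<\infty$ and all $n,T$, we have $\rho_p(n,T)\ge c\min\{T,\sqrt TN^\alpha\}$.*

We use random gradients that sometimes have a steady drift, but under which every multi-affine reward has mean zero. The next lemma, proved in Appendix A, supplies one coordinate.

**Lemma 10.** *Let $p>2$ not be an even integer, and suppose $n\ge T^{p/2}$ and $N^\alpha\le\sqrt T$. There are $y,q\in(0,1]$ with $nqy^p=\beta(\sqrt TN^\alpha)^p$, where $\beta>0$ depends only on $p$, and a random real sequence $\gamma_1,\dots,\gamma_T$ whose terms have a common random modulus $s$, such that*

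1. *$\mathbb E\prod_{t\in S}\gamma_t=0$ for every nonempty set $S$ of rounds;*
2. *$\Pr[|\gamma_{1:T}|\ge y]\ge q$;*
3. *$\mathbb E(1+3s^p)^T\le1+T/(2n)$.*

*Proof of Theorem 9.* The bound $\sqrt{T/3}$ settles the cases where $p$ is even or $n\le T^{p/2}$. If $N^\alpha>\sqrt T$, use only the first $\lfloor T^{p/2+1/(2\alpha)}\rfloor$ coordinates. This changes the claimed bound by at most a constant factor, so we may assume the hypotheses of Lemma 10.

Let an order-invariant algorithm have worst-case regret $\rho$, and regard $M=1+W/\rho$ as a multi-affine function on all of $(\mathbb R^n)^T$. Then $M(0)=1$, and $M\ge\|g_{1:T}\|_p/\rho\ge0$ on $B^T$.

Draw the $n$ coordinate sequences independently from Lemma 10. By part 1, every nonconstant monomial of $M$ has mean zero, so $\mathbb EM=1$. All the $g_t$ have the same norm $r=(\sum_is_i^p)^{1/p}$.

The sequence is inadmissible when $r>1$, and we must bound the contribution of that event. For such a sequence, multi-affinity gives
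$$M(g_1,\dots,g_T)=\mathbb E_\sigma\Big[M(\sigma_1g_1/r,\dots,\sigma_Tg_T/r)\prod_t(1+r\sigma_t)\Big].$$
The first factor is nonnegative and has mean $1$. Therefore
$$|M(g_1,\dots,g_T)|\le(1+r)^T\le2^{-T}(1+3r^p)^T\le2^{-T}\prod_i(1+3s_i^p)^T .$$
By part 3, $\mathbb E[(1+r)^T;\,r>1]\le2^{-T}e^{T/2}\le1$. It follows that
$$\Pr[r>1]\le\tfrac12,\qquad\mathbb E\big[\|g_{1:T}\|_p;\ r\le1\big]\le2\rho .$$

Suppose $nq\ge16$. By part 2 and Chebyshev's inequality, with probability at least $3/4$ there are at least $nq/2$ coordinates with $|g_{1:T,i}|\ge y$. Hence
$$2\rho\ge\tfrac14(nq/2)^{1/p}y\ge c\sqrt TN^\alpha .$$
If $nq<16$, then $\sqrt TN^\alpha\le(16/\beta)^{1/p}$, and $\rho\ge\sqrt{T/3}$ suffices. ∎

Theorems 3 and 9 show that $\sup_n\rho_p(n,T)$ is of order $\sqrt T$ for even $p$, and of order $T$ for every other finite $p>2$.

## 6 Future Work

Our bounds for experts differ by a factor $\log n$, and we do not know the exact order. The algorithms of Theorems 4 and 5 are explicit, but we have not given efficient implementations. It would also be useful to characterize the Banach spaces that admit order-invariant learning, as martingale type does for unrestricted algorithms [6].

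## A Proofs

### Proof of Lemma 2

Let $\Pi(\lambda)=\prod_t(1+\lambda g_t)=\sum_je_j\lambda^j$ and $S=|G|+\sqrt H$. We may assume $S>0$.

The inequality $|1+\zeta|^2\le\exp(2\operatorname{Re}\zeta+|\zeta|^2)$ gives $|\Pi(\lambda)|\le\exp(|\lambda G|+|\lambda|^2H/2)$ for complex $\lambda$. Cauchy's estimate on $|\lambda|=1/S$ then gives $|e_j|\le3S^j$.

Since $|g_t|\le\sqrt H$, we also have
$$\Big|\sum_t\log(1+\zeta g_t/G)-\zeta\Big|\le|\zeta|^2H/G^2\qquad\text{when }|\zeta|\sqrt H\le|G|/2 .$$
So $\Pi(\zeta/G)\to e^\zeta$ locally uniformly on $\mathbb C$ as $H/G^2\to0$, at a rate independent of $T$ and of the sequence.

In particular, $e_{2k}\ge G^{2k}/(2(2k)!)$ when $|G|\ge A\sqrt H$, for a large constant $A$. When $|G|<A\sqrt H$, both $|e_{2k}|$ and $G^{2k}$ are at most $CH^k$. This proves the first claim.

For the second claim, write
$$f=\int_0^1\Gamma(\lambda)\lambda^{-p-1}d\lambda,\qquad\Gamma(\lambda)=\frac{\Pi(\lambda)+\Pi(-\lambda)}2-\sum_{j=0}^ke_{2j}\lambda^{2j}.$$
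Use the series for $\Gamma$ when $\lambda S\le1/2$, and use $\Pi(\pm\lambda)\ge0$ otherwise. This gives
$$\Gamma(\lambda)\ge-C_0\min\{(\lambda S)^{2k},(\lambda S)^{2k+2}\}\qquad(0\le\lambda\le1).\tag{6}$$
Let $c_0=1/(2(2k+2)!)$, and fix a constant $M$ so large that
$$\frac{c_0M^{2k+2-p}}{2k+2-p}-\frac{4^kC_0M^{2k-p}}{p-2k}\ge1 .$$
As $H/G^2\to0$, the function $\Gamma(\zeta/G)/\zeta^{2k+2}$ converges locally uniformly to $\sum_{j>k}\zeta^{2j-2k-2}/(2j)!$, which is at least $2c_0$ on $\mathbb R$. So we can choose $A\ge1$ such that $|G|\ge A\sqrt H$ implies $\Gamma(\zeta/G)\ge c_0\zeta^{2k+2}$ for $0\le\zeta\le M$.

Suppose $|G|\ge A\sqrt H$, so that $S\le2|G|$. Since $\Gamma$ is even,
$$f=|G|^p\int_0^{|G|}\Gamma(\zeta/G)\,\zeta^{-p-1}d\zeta .$$
If $|G|\le M$, this is at least $cG^{2k+2}$. If $|G|>M$, it is at least $|G|^p$, by (6) and the choice of $M$.

Finally, suppose $|G|<A\sqrt H$. Integrating (6) gives $f\ge-CS^p\ge-CH^{p/2}$. Since also $|G|^p\le CH^{p/2}$, the claim follows. ∎

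### Proof of Lemma 6

Let $g_1,\dots,g_D\in\mathcal K$ have mean $z$, and put $v_t=g_t-z$. Then $\|v_t\|_\infty\le1$ and $\sum_tv_t=0$. Write $U(z+w)=\sum_jA_j(w,\dots,w)$ with $A_j$ symmetric and $j$-linear. By (1),
$$U^{[D]}(g_1,\dots,g_D)=U(z)+\sum_{j=1}^D\binom Dj^{-1}\sum_{t_1<\dots<t_j}A_j(v_{t_1},\dots,v_{t_j}).\tag{7}$$

Apply Cauchy's estimate at radius $100\sqrt{j/D}$, and then the polarization inequality, whose constant is $j^j/j!\le e^j$. On vectors of norm at most $1$, this gives
$$|A_j|\le3U(z)\,(e^2/100)^j(D/j)^{j/2}.$$

In the symmetric algebra of $\mathbb R^n$, the relation $\sum_tv_t=0$ gives the formal identity
$$\prod_t(1+\lambda v_t)=\exp\Big(\sum_{l\ge2}\frac{(-1)^{l-1}\lambda^l}{l}\sum_tv_t^l\Big).$$
So $\sum_{t_1<\dots<t_j}v_{t_1}\cdots v_{t_j}$ is a linear combination of products of $j$ of the $v_t$, repetitions allowed. The absolute values of the coefficients sum to at most the coefficient of $\lambda^j$ in $\exp(D\sum_{l\ge2}\lambda^l/l)$. This is at most $\lambda^{-j}e^{D\lambda^2}$ for any $0<\lambda\le1/2$. Taking $\lambda=\frac12\sqrt{j/D}$ bounds it by $(2e^{1/4})^j(D/j)^{j/2}$.

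Since $\binom Dj\ge(D/j)^j$ and $2e^{9/4}<19$, the $j$th term of (7) has modulus at most $3U(z)(0.19)^j$. These bounds sum to at most $U(z)$. ∎

### Proof of Lemma 7

We use Carathéodory's lemma: if $\sum_jb_j\zeta^j$ has positive real part on the unit disc and $b_0>0$, then $|b_j|\le2b_0$ for all $j$.

**A soft threshold.** Let $\psi(s)$ be the expected majority of $m$ independent signs of mean $s$. It is an odd polynomial of degree $m$. Its derivative is a positive multiple of $(1-s^2)^{(m-1)/2}$, and so is $(m-1)$-nonnegative on $[-1,1]$. By Hoeffding's inequality, $1-\psi(s)\le2e^{-ms^2/2}$ for $0\le s\le1$.

For real $|s|\le1/2$ and complex $w$,
$$|\psi(s+w)|\le\Big(\frac{|1+s+w|+|1-s-w|}2\Big)^m\le e^{m|w|^2}.\tag{8}$$
Here we used $|b+w|\le b+\operatorname{Re}w+|w|^2/(2b)$ with $b=1\pm s\ge1/2$.

**A function on the polydisc.** For $d\in\mathbb C^n$ with $\|d\|_\infty<1$, put
$$\chi_i=\frac{1+d_i}{1-d_i},\qquad F(d)=\frac n{\sum_i\chi_i},\qquad\text{so that}\qquad-\partial_iF=\frac{n(1+\chi_i)^2}{2(\sum_l\chi_l)^2}.$$
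Each $\chi_i$ has positive real part, so $F$ does too, and $F(0)=1$. By Carathéodory's lemma, its homogeneous parts satisfy $|F_j(d)|\le2\|d\|_\infty^j$. Cauchy's estimate at radius $\|d\|_\infty/j$ then gives $|\partial_iF_j(d)|\le6j\|d\|_\infty^{j-1}$.

Let $\delta=1/(100\sqrt n)$ and $Q=\lceil C\delta^{-1}\log n\rceil$, with $C$ large enough that
$$\sum_{j>Q}6je^{-\delta(j-1)}\le\frac1{2n},\qquad14nQ^2\le e^{\delta Q/100}.\tag{9}$$
Define $L$ by $e^{L/4}=14nQ^2$. Then $10\le L\le C\log n$ and $2e^{-L/2}\le\delta$.

Let $\tilde F=\sum_{j\le Q}F_j$. On $\|d\|_\infty\le e^{-\delta}$, this polynomial and its first partial derivatives are within $1/(2n)$ of those of $F$. Put $d_i(z)=e^{-2\delta}\psi(z_i)$ and
$$b(z)=\tilde F(d(z))-\frac1n\sum_id_i(z).$$
Then
$$-\partial_ib=e^{-2\delta}\psi'(z_i)\,U_i(z),\qquad U_i(z)=\frac1n-(\partial_i\tilde F)(d(z)).$$

**Monotonicity.** We verify the hypothesis of Lemma 6 for $U_i$. Fix $z\in\mathcal K$, and let $S_i(z)=-(\partial_iF)(d(z))>0$. Then $U_i(z)\ge S_i(z)+1/(2n)$.

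Let $r=\sqrt{\delta/m}$. By (8), $\|d(z+w)\|_\infty\le e^{-\delta}$ whenever $\|w\|_\infty\le r$. So each $\chi_l$, as a function of $w_l$, has positive real part on the disc of radius $r$ and is positive at its center. By Carathéodory's lemma, it differs from its central value by at most $2/9$ of that value when $|w_l|\le r/10$. Thus, for $\|w\|_\infty\le r/10$,
$$|U_i(z+w)|\le(11/7)^2S_i(z)+\frac3{2n}\le3U_i(z).$$

For every $w$, (8) and the bound on $\partial_iF_j$ give
$$|U_i(z+w)|\le7Q^2e^{Qm\|w\|_\infty^2}.\tag{10}$$
If $\|w\|_\infty>r/10$, then $Qm\|w\|_\infty^2\ge\delta Q/100$. By (9) and $U_i(z)\ge1/(2n)$, the right side of (10) is then at most $U_i(z)e^{2Qm\|w\|_\infty^2}$.

Lemma 6 shows that $U_i$ is $(2\cdot10^4Qm)$-nonnegative. Hence $-\partial_ib$ is $(D-1)$-nonnegative for $D=3\cdot10^4Qm$. So $b^{[D]}$ is nonincreasing in every variable on $\mathcal K^D$, and it lies between $b_{\min}=b(\frac12\mathbf 1)$ and $b_{\max}=b(-\frac12\mathbf 1)$. We show next that $b_{\max}>b_{\min}$, which makes
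$$A_m=\frac{b-b_{\min}}{b_{\max}-b_{\min}}$$
a $D$-gate.

**The two estimates.** On $\mathcal K$ we have $|b(z)-F(d(z))|\le2$, so $b_{\min}\ge-2$.

If $z_i\ge\sqrt{L/m}$, then $d_i\ge1-3\delta$ and $\chi_i\ge1/(3\delta)$. Hence $b(z)\le3n\delta+2$. This applies to $z=\frac12\mathbf 1$, because $m\ge4L$.

At $z=-\frac12\mathbf 1$, every $\chi_i$ is at most $3\delta$, so $b_{\max}\ge1/(3\delta)-2$. Therefore $b_{\max}-b_{\min}\ge33\sqrt n-4$. Under the hypothesis of part 1,
$$A_m(z)\le\frac{0.03\sqrt n+4}{33\sqrt n-4}\le\frac14 .$$

For part 2, integrate along the diagonal, using (10) with $w=0$:
$$1-A_m(-h\mathbf 1)\le b_{\max}-b(-h\mathbf 1)\le7nQ^2\big(1-\psi(h)\big)\le e^{L/4-mh^2/2}.\qquad∎$$

### A moment lemma

The proof of Lemma 10 needs a signed measure with prescribed moments and light tails. Fix $p>2$, and put
$$\tau=\frac{2p}{p+2}\in(1,2),\qquad\Lambda(w)=1+3(|w|/T)^\tau .$$

**Lemma 11.** *For any $b_0,\dots,b_T\in[-1,1]$ there is a discrete signed measure $\nu$ on $\mathbb R$ with*
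$$\int w^jd\nu=b_j\quad(0\le j\le T),\qquad\int(1+|w|)^p\Lambda(w)^{2T}d|\nu|\le C.$$

*Proof.* We use a product of the functions $\operatorname{sinc}x=\sin(x)/x$, a classical device [20]. Let
$$a_j=T^{-1}(T/j)^{1/\tau},\qquad\phi_0(w)=\prod_{j=1}^T\operatorname{sinc}(a_jw).$$
Then $a_j\le1$ and $\sum_ja_j\le\tau/(\tau-1)$. For real $x$ we have $|\operatorname{sinc}x|\le(1+x^2/3)^{-1/2}$.

Put $v=|w|/T$. If $v\le1$, then $\lfloor v^\tau T\rfloor$ of the factors have $a_j|w|\ge1$, so $|\phi_0(w)|\le2e^{-v^\tau T/7}$. If $v\ge1$, then $|\phi_0(w)|\le(1+v^2/3)^{-T/2}\le(1+3v^2)^{-T/18}$. In both cases $|\phi_0(w)|\le2\Lambda(w)^{-T/21}$.

Let $\phi(w)=\phi_0(w)^{42}(\operatorname{sinc}w)^{\lceil p\rceil+2}$. On $\mathbb R$,
$$|\phi(w)|\le C(1+|w|)^{-p-2}\Lambda(w)^{-2T}.\tag{11}$$
This entire function has exponential type at most $a=42\tau/(\tau-1)+\lceil p\rceil+2$. On the complex disc $|\zeta|\le2$, sinc has no zeros, so $|\operatorname{sinc}(a_j\zeta)|\ge e^{-Ca_j}$. Hence $|\phi(\zeta)|\ge c$ there.

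For $0\le j\le T$, the function $w^j\phi(w)$ has type at most $a$ and lies in $L^2(\mathbb R)$. The Whittaker–Shannon sampling theorem, with nodes $w_l=\pi l/a$, gives
$$\zeta^j=\sum_{l\in\mathbb Z}w_l^j\,\phi(w_l)\,\frac{\operatorname{sinc}(a(\zeta-w_l))}{\phi(\zeta)}\qquad(|\zeta|\le2).$$
The fractions are bounded by $C$ uniformly in $l$, so the series converges uniformly by (11). Their Taylor coefficients $\kappa_{l,h}$ are real and satisfy $|\kappa_{l,h}|\le C2^{-h}$. Comparing coefficients shows that $\sum_lw_l^j\phi(w_l)\kappa_{l,h}$ is $1$ if $h=j$ and $0$ otherwise.

Put $\nu(\{w_l\})=\phi(w_l)\sum_{h=0}^Tb_h\kappa_{l,h}$. This measure has the required moments. Also $|\nu(\{w_l\})|\le C|\phi(w_l)|$, so (11) gives the weighted bound. ∎

### Proof of Lemma 10

Put $\omega=N^{-1/p}$, $y=\omega^{(p-2k)/2}$ and $q=\beta(\omega/y)^{2k}$. The small constant $\beta$ is chosen at the end, and the constants $C$ below do not depend on it. We have $\omega\le y\le1$, and
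$$q\le\beta,\qquad qy^{2k+2}=\beta/N,\qquad nqy^p=\beta(\sqrt TN^\alpha)^p\le\beta T^p .$$

**Matching moments on the imaginary axis.** We first find signed measures $\nu_1,\nu_2$ such that
$$\int(\mathrm iw)^j\,d(\nu_1+\nu_2)=qy^j\qquad\text{for even }j\text{ with }2\le j\le T.\tag{12}$$

Let $\nu_1$ be supported on $\{l\omega/k:1\le l\le k\}$, with $\int(\mathrm iw)^jd\nu_1=qy^j$ for $j=2,4,\dots,2k$. After division by $\omega^j$, this is a fixed invertible Vandermonde system whose right sides are $q(y/\omega)^j\le\beta$. So $\nu_1$ has total variation at most $C\beta$.

For even $j\ge2k+2$, the remaining error in (12) has modulus at most
$$qy^{2k+2}+C\beta\omega^{2k+2}\le C\beta/N .$$
Lemma 11, rescaled, gives a measure $\nu_2$ that completes (12) and satisfies
$$\int(1+|w|)^p\Lambda(w)^{2T}d|\nu_2|\le C\beta/N.\tag{13}$$
Discard any atom at $w=0$.

**A positive measure on sequences.** Put mass $q/2$ on each of the two constant sequences $\pm(y/T,\dots,y/T)$.

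For each atom of $\nu_1$ or $\nu_2$, at a point $w$ and with signed mass $\theta$, we choose a modulus $s>0$ below and put $\xi=w/(sT)$. Add the measure on sequences $(s\sigma_1,\dots,s\sigma_T)$ whose density with respect to uniform signs is
$$|\theta|(1+\xi^2)^{T/2}-\theta\operatorname{Re}\prod_t(1+\mathrm i\xi\sigma_t).$$
This density is nonnegative, and its total mass is at most $2|\theta|(1+\xi^2)^{T/2}$. Under it, a product of $j\ge1$ distinct terms of the sequence has integral $-\theta\operatorname{Re}(\mathrm iw/T)^j$.

For odd $j$ all contributions vanish. For even $j$, (12) shows that they cancel the contribution $q(y/T)^j$ of the constant sequences. This gives parts 1 and 2 once we know that the total mass is at most $1$. Absolute convergence of the moments follows from part 3.

**Mass and size.** Call the integral of $(1+3s^p)^T-1$ the *cost*. Its integrand is at most $3Ts^p(1+3s^p)^T$. There are three contributions.

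- The constant sequences have mass $q\le\beta$ and modulus $s=y/T$, so $Ts^p\le1$. Their cost is at most $CqT(y/T)^p\le C\beta T/n$.

- For atoms of $\nu_1$, take $s=|w|/\sqrt T$. Then $\xi^2=1/T$ and $s^p\le1/n\le1/T$. Their mass is at most $C\beta$, and their cost is at most $C\beta T/n$.

- For atoms of $\nu_2$, take $s=\min\{|w|/\sqrt T,\ (|w|/T)^{\tau/p}\}$. Since $2-2\tau/p=\tau$, we have $\xi^2=\max\{1/T,(|w|/T)^\tau\}$. Hence
$$(1+\xi^2)^{T/2}\le2\Lambda(w)^T,\qquad(1+3s^p)^T-1\le3T^{1-p/2}|w|^p\Lambda(w)^T .$$
By (13), their mass is at most $C\beta$, and their cost is at most $C\beta T^{1-p/2}/N=C\beta T/n$.

Choose $\beta$ so that the total mass is at most $1$ and the total cost is at most $T/(2n)$. Put the remaining probability on the zero sequence. The resulting distribution satisfies all three parts. ∎
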